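# A sharp detection limit for correlation breaks under slowly moving volatility with feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Financial volatility reacts to past returns, and this reaction can be confused with a break in correlation. We determine how large the confusion can be. The returns of a fixed number of assets are martingale differences whose innovations have eight bounded conditional moments. Volatilities follow no specified model, but their logarithms move in small steps. Let $\delta$ bound the root mean square step of the relative log-volatilities, and let $\nu$ bound the standard deviation of contrasts of the squared innovations. To first order in $\delta$, a break in the conditional correlation matrix is uniformly detectable if the doubly centred matrix of relative changes has spectral norm above $\nu\delta$. Below this value it is not, for any sample size. The negative statement is proved near a class of matrices that contains all nondegenerate bivariate and one-factor correlation matrices. Given $\delta$ and $\nu$, an explicit algorithm counts and dates well separated breaks that exceed the limit. If the feedback is known to be nonnegative, the limit is halved.

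## 1. Introduction and Summary

Correlations between asset returns appear to shift in crises, when volatilities are shifting too. Separating the two effects is an old difficulty (Forbes and Rigobon, 2002). Galeano and Wied (2014) estimate the number and dates of correlation breaks by combining binary segmentation with the test of Wied, Krämer and Dehling (2012). Their theory concerns the unconditional correlation of two series with constant variances. They explore the effect of volatility clustering by simulation, and they ask for a treatment of correlation matrices that does more than inspect one entry at a time. A matrix version is given in Galeano and Wied (2017).

Later work allows the unconditional variances to change along nonrandom paths; see Dette, Wu and Zhou (2019), Demetrescu and Wied (2019) and Mies (2023). For conditional correlations, Barassi, Horváth and Zhao (2020) apply CUSUM tests to returns standardized by a volatility model. Archakov (2026) allows an unspecified common volatility factor, with elliptical innovations and constant relative scales. Hansen and Luo (2023) point out that nonproportional volatility paths attenuate measured correlations. To our knowledge, it has not been determined which breaks can be found when the shape of the innovations is unknown and each volatility responds to the returns in an unspecified way.

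This paper answers the question for volatilities that move in small steps. Suppose the conditional correlation matrix jumps from $R^-$, which has no zero entry, to $R^+$. With $H$ the centring matrix, define the size of the break as the spectral norm

$$
\operatorname{size}(R^-,R^+)=\left\|H\left(\frac{\rho^+_{ij}-\rho^-_{ij}}{\rho^-_{ij}}\right)_{i,j}H\right\|. \tag{1}
$$

Under Assumptions 1 and 2 below, we obtain two matching results.

* Well separated breaks whose size exceeds $\nu\delta$ can be counted and dated. The margin required consists of sampling error and a term of order $\delta^{7/6}$ (Theorem 1).
* Near any matrix satisfying Assumption 4, and for small $\delta$, breaks whose size is a fixed fraction of $\nu\delta$ cannot be detected uniformly, however long the sample is (Theorem 2). This remains true for independent innovations and volatilities that are functions of past returns only.

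For two assets, the critical change is $|\rho|\nu\delta$. For many assets, (1) shows that a joint analysis can find breaks that no single pair reveals. It brings no gain against a proportional rise of all correlations. Small rises of this kind can be hidden exactly in any constant correlation model with independent, identically distributed innovations having a density and with volatilities driven by past returns (Theorem 3).

The algorithm compares moving windows, as in Eichinger and Kirch (2018), after a bias correction in the spirit of Robins et al. (2008). The lower bounds use posterior matching, a coding scheme for channels with feedback due to Shayevitz and Feder (2011); see Ma and Coleman (2011) for several dimensions. Here that scheme serves as a volatility recursion.

Section 2 describes the model and the algorithm, and Section 3 states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

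## 2. An algorithm for the detection of breaks under feedback

We observe returns $X_t\in\mathbb R^p$, $t=1,\dots,T$, with $p\ge2$. They are adapted to a filtration $(\mathcal F_t)_{t\ge0}$, and $\mathsf E_t$ denotes expectation given $\mathcal F_t$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product. Squares of vectors are taken entrywise. Put $H=I-p^{-1}\mathbf 1\mathbf 1'$. A *contrast* is a vector $v$ with $\sum_iv_i=0$ and $|v|^2=2$, such as $(1,-1,0,\dots,0)'$.

**Assumption 1.** *We have $X_{i,t}=\sigma_{i,t}\varepsilon_{i,t}$, where $\sigma_{i,t}>0$ is $\mathcal F_{t-1}$-measurable, $\mathsf E_{t-1}\varepsilon_t=0$ and $\mathsf E_{t-1}\varepsilon_t\varepsilon_t'=R_t$. The correlation matrices $R_t=(\rho_{ij,t})$ are nonrandom, and $R_{t+1}\ne R_t$ exactly at the dates $t_1<\dots<t_\ell$. For every contrast $v$,*

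$$
\mathsf E_{t-1}(v'\varepsilon_t^2)^2\le\nu^2,\qquad \mathsf E_{t-1}|\varepsilon_t|^8\le K^4 .
$$

Let $\Delta_t$ have entries $\log(\sigma_{i,t+1}/\sigma_{i,t})$, and put $J_t=2\max_i|\Delta_{i,t}|$.

**Assumption 2.** *For every contrast $v$,*

$$
\mathsf E_{t-1}(v'\Delta_t)^2\le\delta^2,\qquad \mathsf E_{t-1}(e^{J_t}-1)^4\le(K\delta)^4 .
$$

The step $\Delta_t$ may depend in any way on the current innovation and on the past. The level of volatility is unrestricted. We do not require stationarity, mixing or unconditional moments of the returns.

The *feedback matrix* $\Phi_t$ is the symmetric part of $\mathsf E_{t-1}[H\Delta_t(H\varepsilon_t^2)']$. By the Cauchy–Schwarz inequality, $\|\Phi_t\|\le\nu\delta/2$. The next assumption is optional. It says that a relatively large shock does not tend to lower relative volatility.

**Assumption 3.** *Every $\Phi_t$ is positive semidefinite.*

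Set $\gamma=\nu\delta/2$ if Assumption 3 is imposed, and $\gamma=\nu\delta$ otherwise. In both cases,

$$
\|\Phi_s-\Phi_t\|\le\gamma\quad\text{for all }s,t. \tag{2}
$$

For symmetric $V$, define $\mathcal D(V)_{ij}=\frac12(V_{ii}+V_{jj}-2V_{ij})$. The *blind set* at $R$ is

$$
\mathcal B(R)=\{R\circ\mathcal D(V):\ V=V',\ \|V\|\le\gamma\}.
$$

It is compact, convex and symmetric about zero. We have $H\mathcal D(V)H=-HVH$, and every symmetric $B$ with zero diagonal equals $\mathcal D(-HBH)$. Consequently, if $R^-$ has no zero entry, then $R^+-R^-\in\mathcal B(R^-)$ if and only if $\operatorname{size}(R^-,R^+)\le\gamma$.

The procedure takes as inputs $\delta\in(0,1]$, $\nu$, a bandwidth $h\ge4$ that is a power of two, and a threshold $c$. Put

$$
m=\lfloor\min(\delta^{-1/3},h^{1/7})\rfloor,\qquad n=m^2+m .
$$

For $n<t<T$, estimate the variances from the past by

$$
\hat\sigma_{i,t}^2=\frac1{m^2}\sum_{s=t-n}^{t-m-1}X_{i,s}^2 .
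$$

Fix a pair $i\neq j$. For $-m\le r\le1$, let

$$
x_r=\frac{X_{i,t+r}}{\hat\sigma_{i,t}},\qquad y_r=\frac{X_{j,t+r}}{\hat\sigma_{j,t}},\qquad s_r=\frac{x_r^2+y_r^2}2,\qquad d_r=\frac{x_r^2-y_r^2}2 ,
$$

and let $\bar s$ be the average of $s_{-m},\dots,s_{-1}$. Define

$$
N_t^\circ=x_0y_0,\qquad G_t^\circ=s_0-\tfrac12d_0d_1(2-\bar s). \tag{3}
$$

Let $N_t$ and $G_t$ be these values clipped to $[-m^4,m^4]$, or zero if a variance estimate vanishes. For a window $W$ of consecutive dates, $\hat R_W$ has unit diagonal and $(i,j)$ entry $\sum_WN_t/\sum_WG_t$. The entry is zero if its denominator vanishes.

To see the reason for (3), let $S$ and $D$ be the conditional means of $s_0$ and $d_0$. The conditional mean of $x_0y_0$ is $\rho_{ij,t}\sqrt{S^2-D^2}$. Near $(S,D)=(1,0)$, the square root equals $S-\frac12D^2(2-S)$ up to fourth order. Formula (3) estimates each factor from different observations. Feedback then enters at first order only through the adjacent pair $d_0d_1$.

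We compare neighbouring windows by the Frobenius distance

$$
Q(t,l)=\operatorname{dist}\Big(\hat R_{(t,t+l]}-\hat R_{(t-l,t]},\ \tfrac12\mathcal B\big(\hat R_{(t-l,t]}\big)\Big).
$$

Computing it is a convex problem. The algorithm has two steps.

1. Scan $t=3h,\dots,T-3h$. Whenever $Q(t,h)>c$, record $t$ and resume the scan at $t+2h$. Let $\hat\ell$ be the number of records.
2. Refine each record $\tilde t$. For $l=h/2,h/4,\dots,1$ in turn, replace $\tilde t$ by the smallest maximizer of $Q(t,l)$ over $|t-\tilde t|\le2l$. Call the results $\hat t_1,\dots,\hat t_{\hat\ell}$.

## 3. Finite-sample and asymptotic results

Put $t_0=0$ and $t_{\ell+1}=T$. The *excess* of the $k$th break is its distance from the blind set,

$$
e_k=\operatorname{dist}\big(R_{t_k+1}-R_{t_k},\ \mathcal B(R_{t_k})\big).
$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and also Assumption 3 if $\gamma=\nu\delta/2$. There is a constant $C$, depending only on $p,K,\nu$, with the following property. If*

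$$
C(\delta^{7/6}+h^{-1/2})\le c\le1,
$$

*then there is an event $\mathcal E$ of probability at least $1-CT/(hc)^2$ on which $\hat\ell\le\ell$. If, in addition, $t_{k+1}-t_k\ge4h$ for $0\le k\le\ell$ and $e_k\ge2c$ for $1\le k\le\ell$, then $\hat\ell=\ell$ on $\mathcal E$, and*

$$
\mathsf P\big(\mathcal E\cap\{|\hat t_k-t_k|\ge x\}\big)\le\frac{C}{x\,e_k^2}\qquad(x>0,\ 1\le k\le\ell).
$$

No break has to dominate the others, and the number of breaks may grow with $T$. The dating error has the inverse-square order familiar from mean shifts (Bai, 1997), with the excess in place of the size of the shift. Suppose that $\delta$ is small and fixed and that the breaks occur at fixed fractions of the sample. Taking $h$ of order $T/\log T$ then gives consistency as soon as all excesses are at least a constant times $\delta^{7/6}$.

We next show that the blind set cannot be made smaller. This needs a condition on the matrix near which the break occurs.

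**Assumption 4.** *For some $r>1$, there is a centred random vector $\varsigma\in\{-1,1\}^p$ with $\mathsf E\varsigma_i\varsigma_j=r\rho_{ij}$ for all $i\ne j$.*

The assumption holds for every one-factor matrix $\rho_{ij}=b_ib_j$ with $|b_i|<1$. To see this, multiply a common fair sign by independent signs with means $\sqrt r\,b_i$. In particular, it holds for $p=2$ and $|\rho|<1$. It is preserved under convex combinations.

**Theorem 2.** *Fix $\nu>0$, $\theta\in(0,1)$ and a correlation matrix $R$ satisfying Assumption 4. Let $K$ be at least a constant $K_0(R,\nu)$. There are $\delta_0,C>0$, depending only on $R,\nu,\theta$, such that the following holds for $0<\delta\le\delta_0$, all $1\le t_1<T$ and every symmetric $V$ with $\|V\|\le\theta\gamma$. There are two families of laws $\mathsf P^0_\zeta$ and $\mathsf P^1_\zeta$, indexed by a starting value $\zeta$ in a cube in $\mathbb R^{p-1}$, with these properties.*

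*(a) All of them satisfy Assumptions 1 and 2, and also Assumption 3 if $\gamma=\nu\delta/2$, with $\mathcal F_t=\sigma(X_1,\dots,X_t)$.*

*(b) Under $\mathsf P^0_\zeta$, the innovations are independent and identically distributed. Under $\mathsf P^1_\zeta$, they are independent, with one law up to $t_1$ and another afterwards. All correlation matrices are within $C\|V\|$ of $R$, and under $\mathsf P^1_\zeta$,*

$$
|R_{t_1+1}-R_{t_1}-R\circ\mathcal D(V)|\le C\|V\|^2 .
$$

*(c) Every test based on $X_1,\dots,X_T$ satisfies*

$$
\sup_\zeta\mathsf P^0_\zeta(\text{reject})+\sup_\zeta\mathsf P^1_\zeta(\text{accept})\ge1-C\sqrt\delta .
$$

The bound in (c) does not depend on $T$. By (a), it does not come from an ambiguity about the information set, since all correlations are conditional on the past returns. Together, the two theorems locate the boundary.

**Corollary 1.** *Let $R$ satisfy Assumption 4 and have no zero entry. Fix $\nu$, $K\ge K_0(R,\nu)$ and $\lambda>0$, and let $\delta\to0$ and $T\delta^2\to\infty$. Among the models of Theorem 1, consider testing $\ell=0$ against a single break at $\lfloor T/2\rfloor$ with*

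$$
|R^--R|\le\sqrt\delta,\qquad \operatorname{size}(R^-,R^+)\ge\lambda\gamma .
$$

*The smallest attainable sum of the two worst-case error probabilities tends to $0$ if $\lambda>1$, and to $1$ if $\lambda<1$.*

With $h$ of order $T$, Theorem 1 finds well separated breaks of larger order than $T^{-1/2}+\delta$. The usual $T^{-1/2}$ sensitivity therefore survives when $\delta=O(T^{-1/2})$. In the setting of Corollary 1, it is lost.

Theorem 2 uses specially chosen models. Our last result shows that the same mechanism is present around standard constant conditional correlation models (Bollerslev, 1990).

**Theorem 3.** *Let $F$ be a law on $\mathbb R^p$ with a Lebesgue density, mean zero, unit variances and correlations $\rho_{ij}$. Let $\mathsf P$ be the law of returns $X_{i,t}=\sigma^0_{i,t}\varepsilon_{i,t}$, where the $\varepsilon_t$ are independent with law $F$ and the $\sigma^0_{i,t}$ are positive functions of past returns. There are $\kappa_0,C>0$, depending only on $F$, with the following property.*

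*For any nonrandom sequence $0\le\kappa_t\le\kappa\le\kappa_0$, the law $\mathsf P$ is exactly a mixture of laws $\mathsf P_\zeta$, $\zeta\in[-1,1]^p$. Under $\mathsf P_\zeta$ and given the past returns, $X_t$ has mean zero, correlations $(1+\kappa_t)\rho_{ij}$ for $i\neq j$, and variances $(1+w_{i,t})(\sigma^0_{i,t})^2$. Here $|w_{i,t}|\le C\sqrt\kappa$, and*

$$
|w_{i,t+1}-w_{i,t}|\le C\kappa\quad\text{whenever }\kappa_{t+1}=\kappa_t .
$$

Thus any time pattern of proportional rises of order $\kappa$ can be concealed by changing the volatility steps by order $\kappa$ between the breaks. Every test rejects no more often under some $\mathsf P_\zeta$ than under $\mathsf P$.

## 4. Examples

**Example 1: why the limit has order $\delta$.** Let

$$
X_{1,t}=\varsigma_{1,t}e^{(\lambda_t+u_t)/2},\qquad X_{2,t}=\varsigma_{2,t}e^{-(\lambda_t+u_t)/2}.
$$

Here $\lambda_t$ is predictable, the $u_t$ are independent $N(0,\omega)$, and the $\varsigma_t$ are independent pairs of fair signs with correlation $r$. The conditional correlation is $re^{-\omega/2}$. The data reveal only the signs and $\lambda_t+u_t$.

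If $\lambda_{t+1}=\lambda_t+ku_t$ with $0<k<1$, the differences of $\lambda_t+u_t$ form a Gaussian MA(1) process. As in Muth (1960), the same process arises when $\lambda_t$ is an independent Gaussian random walk and the noise variance is $\omega(1-k)$. It also arises with feedback coefficient $-k/(1-k)$ and noise variance $\omega(1-k)^2$. In all three models, the steps of $\lambda_t$ have standard deviation $k\sqrt\omega$. Their correlations nevertheless differ at first order in $k$.

**Example 2: GARCH.** Let $\sigma_{t+1}^2=\omega+\alpha X_t^2+\beta\sigma_t^2$ for each asset, with $0<\beta<1$ and $\sigma_1^2\ge\omega/(1-\beta)$. Then

$$
\beta\le\sigma_{t+1}^2/\sigma_t^2\le1+\alpha\varepsilon_t^2 .
$$

Assumption 2 follows from Assumption 1, with $\delta$ of order $\alpha+(1-\beta)/\beta$. Integrated and explosive models are included.

For a rough magnitude, take two nearly integrated series with $\alpha=0.1$ and normal innovations with $\rho=0.6$. Then $\nu=1.6$ and $\delta\approx\alpha\nu/2=0.08$. The leading term $|\rho|\nu\delta$ is about $0.08$, or $0.04$ under Assumption 3. This calculation ignores the remainder terms. For comparison, the two shifts in unconditional correlation reported by Galeano and Wied (2014) are about $0.05$ and $0.20$.

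**Example 3: many assets.** Suppose no correlation is zero. If all correlations are multiplied by $1+\kappa$, the matrix of relative changes is $\kappa(\mathbf 1\mathbf 1'-I)$. The size (1) is then $|\kappa|$ for every $p$.

Now split the assets into two equal sectors, and multiply only the correlations between sectors by $1+\kappa$. The size becomes $p|\kappa|/2$. At given $\nu$ and $\delta$, the first-order limit for this break is $|\kappa|=2\gamma/p$. For a single pair it is $|\kappa|=\gamma$.

## 5. Conclusions

When volatility moves in small steps and responds to returns in an unknown way, correlation breaks have a detection limit that more data cannot remove. We have found this limit to first order, under Assumption 4 for the lower bound, and have given a procedure that attains it.

The procedure needs the bounds $\delta$ and $\nu$ as inputs. The theory treats fixed $p$ and small $\delta$, and it excludes large predictable jumps in volatility. We have neither optimized the constants in the remainders nor studied numerical performance.

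Additional structure can remove the limit. Under continuous elliptical innovations, for instance, the signs of the returns identify the correlations. Also, the recursions in Theorems 2 and 3 do not forget their starting values when they are run on the observed returns. It remains open how much a quantitative invertibility condition would gain, and whether the limit is sharp without Assumption 4.

## References

Archakov, I. (2026). A robust similarity estimator. arXiv:2601.12198.

Bai, J. (1997). Estimating multiple breaks one at a time. *Econometric Theory* 13, 315–352.

Barassi, M., Horváth, L. and Zhao, Y. (2020). Change-point detection in the conditional correlation structure of multivariate volatility models. *Journal of Business and Economic Statistics* 38, 340–349.

Bollerslev, T. (1990). Modelling the coherence in short-run nominal exchange rates: a multivariate generalized ARCH model. *Review of Economics and Statistics* 72, 498–505.

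Demetrescu, M. and Wied, D. (2019). Testing for constant correlation of filtered series under structural change. *Econometrics Journal* 22, 10–33.

Dette, H., Wu, W. and Zhou, Z. (2019). Change point analysis of correlation in non-stationary time series. *Statistica Sinica* 29, 611–643.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24, 526–564.

Forbes, K. and Rigobon, R. (2002). No contagion, only interdependence: measuring stock market comovements. *Journal of Finance* 57, 2223–2261.

Galeano, P. and Wied, D. (2014). Multiple break detection in the correlation structure of random variables. *Computational Statistics and Data Analysis* 76, 262–282. arXiv:1206.5367.

Galeano, P. and Wied, D. (2017). Dating multiple change points in the correlation matrix. *TEST* 26, 331–352.

Hansen, P. R. and Luo, Y. (2023). Robust estimation of realized correlation: new insights about intraday fluctuations in market betas. arXiv:2310.19992.

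Ma, R. and Coleman, T. P. (2011). Generalizing the posterior matching scheme to higher dimensions via optimal transportation. *49th Allerton Conference on Communication, Control, and Computing*.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *Journal of the American Statistical Association* 118, 1011–1022.

Muth, J. F. (1960). Optimal properties of exponentially weighted forecasts. *Journal of the American Statistical Association* 55, 299–306.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Rosenblatt, M. (1952). Remarks on a multivariate transformation. *Annals of Mathematical Statistics* 23, 470–472.

Shayevitz, O. and Feder, M. (2011). Optimal feedback communication via posterior matching. *IEEE Transactions on Information Theory* 57, 1186–1222.

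Wied, D., Krämer, W. and Dehling, H. (2012). Testing for a change in correlation at an unknown point in time using an extended functional delta method. *Econometric Theory* 28, 570–589.

## A. Appendix

### A.1. The corrected correlation estimator

In this subsection and in the proof of Theorem 1, constants depend only on $p,K,\nu$. A bar with subscript $W$ denotes an average over $W$.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and let $m^3\delta\le1$. There is a constant $C_1$ with the following property. Let $I\subset(n,T)$ be an interval of $|I|$ dates, let $l\ge1$, and let $C_1m^{-7/2}\le\tau\le1$. With probability at least $1-C_1|I|/(l\tau)^2$, every window $W\subset I$ of length $l$ on which $R_t$ equals a constant $R$ satisfies*

$$
\big|\hat R_W-R-\tfrac12R\circ\mathcal D(\bar\Phi_W)\big|\le\tau. \tag{4}
$$

*Proof.* Fix a pair $i\ne j$. Write $\rho_t=\rho_{ij,t}$ and

$$
\phi_t=\mathsf E_{t-1}\big[(\varepsilon_{i,t}^2-\varepsilon_{j,t}^2)(\Delta_{i,t}-\Delta_{j,t})\big]=2\mathcal D(\Phi_t)_{ij}.
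$$

Then $|\phi_t|\le\nu\delta$. In Steps 1 to 3 the date $t$ is fixed, and probabilities and moment norms $\|\cdot\|_q$ are conditional on $\mathcal F_{t-n-1}$.

*Step 1: the variance estimates.* Put

$$
a_r=\frac{\sigma_{i,t+r}^2}{\hat\sigma_{i,t}^2},\qquad b_r=\frac{\sigma_{j,t+r}^2}{\hat\sigma_{j,t}^2},\qquad u=\max_{-m\le r\le0}\big(|a_r-1|\vee|b_r-1|\big),
$$

with $u=\infty$ if an estimate vanishes. Let $u_0=2e^{10}$ and $\mathcal A=\{u\le u_0\}\in\mathcal F_{t-1}$. We claim that

$$
\|u\wedge u_0\|_4\le C/m,\qquad \mathsf P(\mathcal A^c)\le Cm^{-10}. \tag{5}
$$

Let $\Lambda=\sum_{s=t-n}^{t-1}J_s$, and let $Y_i$ be the average of $\varepsilon_{i,s}^2$ over $t-n\le s<t-m$. For $-m\le r\le0$,

$$
e^{-\Lambda}Y_i\le1/a_r\le e^{\Lambda}Y_i ,
$$

and likewise for $b_r$. Hence $u\wedge u_0\le C(\Lambda+|Y_i-1|+|Y_j-1|)$. Minkowski's inequality gives $\|\Lambda\|_4\le nK\delta\le2K/m$. Burkholder's inequality gives $\|Y_i-1\|_4\le C/m$. This proves the first bound.

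On $\mathcal A^c$, either $\Lambda>10$ or $Y_i\wedge Y_j<1/2$. The probability that some $J_s$ in $\Lambda$ exceeds one is at most $n(K\delta)^4\le Cm^{-10}$. Moreover,

$$
\mathsf E_{s-1}m^{J_s\wedge1}\le1+mK\delta\le1+Km^{-2},
$$

so Markov's inequality gives $\mathsf P(\sum_s(J_s\wedge1)>10)\le e^{2K}m^{-10}$. Finally, $\mathsf E_{s-1}e^{-z\varepsilon_{i,s}^2}\le e^{-z+z^2K^2/2}$ for $z\ge0$. Taking $z=1/(2K^2)$ gives $\mathsf P(Y_i<1/2)\le e^{-m^2/(8K^2)}$. This proves (5).

*Step 2: conditional means on $\mathcal A$.* Put $S=(a_0+b_0)/2$, $D_r=(a_r-b_r)/2$ and $g=e^{J_t}-1$. On $\mathcal A$, we have $\mathsf E_{t-1}d_0=D_0$, $\mathsf E_td_1=D_1$ and

$$
D_1-D_0=\Delta_{i,t}-\Delta_{j,t}+O(ug+g^2),\qquad d_0=\tfrac12(\varepsilon_{i,t}^2-\varepsilon_{j,t}^2)+O(u|\varepsilon_t|^2).
$$

It follows that

$$
\mathsf E_{t-1}(d_0d_1)=D_0^2+\tfrac12\phi_t+O(u\delta+\delta^2). \tag{6}
$$

Define

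$$
\chi_i=\frac1m\sum_{s=t-m}^{t-1}(\varepsilon_{i,s}^2-1),\qquad \chi=|\chi_i|+|\chi_j|,\qquad L=1\wedge\sum_{s=t-m}^{t-1}J_s .
$$

Then $\|\chi\|_4\le Cm^{-1/2}$ and $\|L\|_4\le Km^{-2}$. On $\mathcal A$, we have $|a_r-a_0|+|b_r-b_0|\le CL$ for $-m\le r\le0$. Therefore

$$
\bar s-S=\tfrac12(\chi_i+\chi_j)+O(u\chi+L+L\chi),\qquad \bar s-1=O(u+\chi),\qquad D_0^2-D_{-m}^2=O(uL).
$$

Also,

$$
\sqrt{a_0b_0}=\sqrt{S^2-D_0^2}=S-\tfrac12D_0^2(2-S)+O(u^4).
$$

This is Taylor's formula for $u\le1/2$, and it is trivial for $1/2<u\le u_0$. Combining these relations with (6), we obtain on $\mathcal A$

$$
\mathsf E_{t-1}N_t^\circ=\rho_t\sqrt{a_0b_0},\qquad \mathsf E_{t-1}G_t^\circ=\sqrt{a_0b_0}-\tfrac14\phi_t+M+O(\mathcal R), \tag{7}
$$

where

$$
M=\tfrac14(D_{-m}^2\wedge u_0^2)(\chi_i+\chi_j),\qquad \mathcal R=u^4+u^3\chi+u^2L+uL\chi+\delta(u+\chi+\delta).
$$

If a variance estimate vanishes, we read $D_{-m}^2\wedge u_0^2$ as $u_0^2$.

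Hölder's inequality, (5) and $\delta\le m^{-3}$ give $\|\mathcal R1_{\mathcal A}\|_1\le Cm^{-7/2}$. Since $\mathcal R\le C(u+\delta)(1+\chi)$ on $\mathcal A$, they also give $\|\mathcal R1_{\mathcal A}\|_2\le C/m$. In the same way, $\|M\|_2\le C/m$. The variable $D_{-m}$ is $\mathcal F_{t-m-1}$-measurable, so $\mathsf E_{t-m-1}M=0$. Hence

$$
|\mathsf E_{t-n-1}(M1_{\mathcal A})|\le\|M\|_2\,\mathsf P(\mathcal A^c)^{1/2}\le Cm^{-6}.
$$

*Step 3: clipping.* On $\mathcal A$,

$$
|N_t^\circ|+|G_t^\circ|\le C(1+\chi)(1+g)|\varepsilon_t|^2(1+|\varepsilon_{t+1}|^2).
$$

By successive conditioning and the Cauchy–Schwarz inequality, the second moment of the right side given $\mathcal F_{t-1}$ is at most $C(1+\chi)^2$. Clipping therefore changes the means in (7) by at most $Cm^{-4}(1+\chi)^2$. On $\mathcal A^c$, the clipped variables are bounded by $m^4$. By (5), this event contributes $O(m^{-6})$ in $L^1$ and $O(m^{-1})$ in $L^2$.

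Put $\xi_t=N_t-\rho_tG_t-\rho_t\phi_t/4$ and $\xi_t^*=G_t-1$. We have shown that

$$
\|\xi_t\|_2\le C,\qquad \|\mathsf E_{t-1}\xi_t\|_2\le C/m,\qquad |\mathsf E_{t-n-1}\xi_t|\le Cm^{-7/2}. \tag{8}
$$

Since $\sqrt{a_0b_0}=1+O(u)$ on $\mathcal A$, the same bounds hold for $\xi_t^*$, with $C/m$ in the last one.

*Step 4: summation.* Write

$$
\xi_t-\mathsf E_{t-n-1}\xi_t=(\xi_t-\mathsf E_{t-1}\xi_t)+(\mathsf E_{t-1}\xi_t-\mathsf E_{t-n-1}\xi_t).
$$

The first terms are martingale differences along each residue class modulo $2$. The second terms are martingale differences along each residue class modulo $n$. Apply Doob's inequality to each class. By (8), the largest absolute sum of $\xi_t-\mathsf E_{t-n-1}\xi_t$ over subintervals of $I$ has unconditional $L^2$ norm at most

$$
C\sqrt{|I|}+C\sqrt{n|I|}/m\le C\sqrt{|I|}.
$$

The same holds for $\xi_t^*$. Thus, outside an event of probability $C|I|/(l\tau_1)^2$, all windows of length $l$ in $I$ satisfy

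$$
|\bar\xi_W|\le\tau_1+Cm^{-7/2},\qquad |\bar\xi^*_W|\le\tau_1+C/m .
$$

If $\rho_t=\rho$ on $W$, then

$$
(\hat R_W)_{ij}-\rho-\tfrac14\rho\bar\phi_W=\frac{\bar\xi_W-\frac14\rho\bar\phi_W\bar\xi_W^*}{1+\bar\xi_W^*}.
$$

Take $\tau_1$ to be a small constant multiple of $\tau$, and then take $C_1$ large. The condition $C_1m^{-7/2}\le1$ makes the denominator at least $1/2$. Since $|\bar\phi_W|\le\nu m^{-3}$, the right side is at most $\tau/p$ in absolute value. A union bound over the pairs gives (4). ∎

### A.2. Posterior matching

Let $\pi$ be the standard normal density conditioned on $[-A,A]$, and let $\Pi$ be its distribution function. Put

$$
\mathcal T(x)=1-\pi(A)/\pi(x)\in[0,1].
$$

For $\zeta\in[-A,A]^d$, let $q_t(y\mid\zeta)$ be positive probability densities with respect to a fixed measure, continuously differentiable in $\zeta$. Under the prior $\pi^{\otimes d}$ and the likelihood $q_t$, let $\Pi_{k,t}(\cdot\mid\zeta_{<k},y)$ be the posterior distribution function of the $k$th coordinate given the earlier ones.

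Starting from a vector $\zeta_1$, draw $Y_t$ from $q_t(\cdot\mid\zeta_t)$ given the past, and update the coordinates by

$$
\zeta_{k,t+1}=\Pi^{-1}\big(\Pi_{k,t}(\zeta_{k,t}\mid\zeta_{<k,t},Y_t)\big). \tag{9}
$$

For a fixed starting value, $\zeta_t$ is a function of $Y_1,\dots,Y_{t-1}$. Part (a) of the next lemma is the basic property of the scheme of Shayevitz and Feder (2011).

**Lemma 2.** *(a) If $\zeta_1$ has density $\pi^{\otimes d}$, then the $Y_t$ are independent, with densities $\int q_t(\cdot\mid\zeta)\pi^{\otimes d}(\zeta)\,d\zeta$.*

*(b) If $|\partial_k\log q_t(Y_t\mid\zeta)-r|\le r_*$ for all $\zeta$, then*

$$
|\zeta_{k,t+1}-\zeta_{k,t}+r\,\mathcal T(\zeta_{k,t})|\le C_A(r^2+r_*).
$$

*Proof.* (a) Suppose that $\zeta_t$ has the prior law and is independent of $Y_1,\dots,Y_{t-1}$. Then $Y_t$ is independent of these variables and has the stated density. Given $Y_1,\dots,Y_t$, the vector $\zeta_t$ has the posterior law. Its successive conditional distribution functions transform it into independent uniform variables (Rosenblatt, 1952). Hence $\zeta_{t+1}$ has the prior law and is independent of $Y_1,\dots,Y_t$. The claim follows by induction.

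(b) If $|r|+r_*\ge1$, it suffices to bound the left side by $2A+|r|$. Suppose that $|r|+r_*<1$. Integrating $q_t$ over the later coordinates preserves the bound on its logarithmic derivative. The conditional posterior density of the $k$th coordinate is therefore $\pi(x)\{1+rx+O(r^2+r_*)\}$. Since $\int_{-A}^xz\pi(z)\,dz=-\pi(x)\mathcal T(x)$, its distribution function is

$$
\Pi(x)-r\pi(x)\mathcal T(x)+O(r^2+r_*).
$$

Now apply $\Pi^{-1}$, which has two bounded derivatives on $[0,1]$. ∎

### A.3. Proofs of the theorems

*Proof of Theorem 1.* Our choice of $m$ gives $m^3\delta\le1$, $n\le h$ and $m^{-7/2}\le C(\delta^{7/6}+h^{-1/2})$. Take the constant in the theorem large. Then Lemma 1 applies for every $\tau\in[c/10,1]$, and both $\delta$ and $\delta^2/c$ are as small as we wish.

Suppose that the correlation equals $R^-$ on $(t-l,t]$ and $R^+$ on $(t,t+l]$, and that both windows satisfy (4). Denote their average feedback matrices by $\bar\Phi_-$ and $\bar\Phi_+$. The difference of the two estimates is within $2\tau+C\delta|R^+-R^-|$ of

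$$
R^+-R^-+\tfrac12R^-\circ\mathcal D(\bar\Phi_+-\bar\Phi_-).
$$

By (2), the last term belongs to $\frac12\mathcal B(R^-)$. Since $|\mathcal D(V)_{ij}|\le\|V\|$, the Hausdorff distance between $\mathcal B(\hat R_{(t-l,t]})$ and $\mathcal B(R^-)$ is at most $\gamma(C\delta+\tau)$.

Convexity and symmetry give $\frac12\mathcal B(R^-)-\frac12\mathcal B(R^-)=\mathcal B(R^-)$. At the $k$th break, we also have $|R^+-R^-|\le e_k+C\delta$. We conclude that

$$
Q(t,l)\le4\tau\quad\text{if }R^+=R^-,\qquad Q(t_k,l)\ge0.9e_k-4\tau. \tag{10}
$$

Let $\mathcal E$ be the event of Lemma 1 with $I=(n,T)$, $l=h$ and $\tau=c/10$. It has the required probability. On $\mathcal E$, (10) shows that each record $t$ has a break in $(t-h,t+h)$. These intervals are disjoint, so $\hat\ell\le\ell$.

Under the additional conditions, (10) gives $Q(t_k,h)\ge1.4c$ for every $k$. Since the breaks are at least $4h$ apart, the scan makes exactly one record in each $(t_k-h,t_k]$ and no others. Thus $\hat\ell=\ell$ on $\mathcal E$.

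For the dating bound, fix $k$. For $l=h/2,h/4,\dots,1$, let $\mathcal E_l$ be the event of Lemma 1 with $I=(t_k-5l,t_k+5l]$ and $\tau=(e_k\wedge1)/10$. Since $e_k\le2p$, we have $\mathsf P(\mathcal E_l^c)\le C/(le_k^2)$.

Suppose that $|\tilde t-t_k|<2l$ before the refinement at scale $l$. On $\mathcal E$ this holds at the first scale. Then $t_k$ is a candidate, and all windows used lie in $I$. On $\mathcal E_l$, (10) gives $Q(t_k,l)\ge0.5e_k$. It also gives $Q(t,l)\le0.4e_k$ for every candidate with $|t-t_k|\ge l$. The new value therefore satisfies $|\tilde t-t_k|<l$.

All later refinements together move the estimate by less than $2l$. Summing the failure probabilities over the scales from $h/2$ down to $l$ gives

$$
\mathsf P\big(\mathcal E\cap\{|\hat t_k-t_k|\ge3l\}\big)\le C/(le_k^2).
$$

On $\mathcal E$ the error is always below $3h$, and the asserted bound is trivial for $x<3$. This proves it for all $x$. ∎

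*Proof of Theorem 2.* Replacing $V$ by $HVH$ preserves $\mathcal D(V)$ and does not increase the norm, so assume $V=HVH$. Constants may now depend on $R,\nu,\theta$. For vectors $u$ and $z$, write $e^uz=(e^{u_i}z_i)_i$.

*Step 1: a base law.* Let $s^2$ be the variance of $\pi$, which tends to one as $A\to\infty$. Choose $\nu_0\in[\nu/2,\nu)$ and $A$ so that

$$
\theta_1=\theta\nu^2/(\nu_0s)^2<1 .
$$

Let $g_1,\dots,g_p$ be independent gamma variables with shape $\alpha$ and mean one. As $\alpha\to\infty$, $\mathsf E\sqrt{g_1}\to1$. In Assumption 4, the number $r$ can be decreased by mixing with independent fair signs. We can therefore fix $\alpha\ge8/\nu^2$, depending only on $R$ and $\nu$, and a centred sign vector with

$$
\mathsf E\varsigma_i\varsigma_j=\rho_{ij}/(\mathsf E\sqrt{g_1})^2\qquad(i\ne j).
$$

Let $B$ be a Bernoulli variable with mean $\beta=2/(\alpha\nu_0^2)\le1$. Take $B$, $\varsigma$ and $g$ independent, and put $Z_i=B\varsigma_i\sqrt{g_i/\beta}$. Then

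$$
\mathsf EZ=0,\qquad \mathsf EZZ'=R,\qquad \mathsf E[HZ^2(HZ^2)']=\tfrac12\nu_0^2H, \tag{11}
$$

and $|Z|^2$ has an exponential moment. If $\sum_iu_i=0$, the form of the gamma density shows that the law of $e^uZ$ has density

$$
f_u(z)=\exp\Big\{-\frac2{\nu_0^2}\sum_iz_i^2(e^{-2u_i}-1)\Big\} \tag{12}
$$

with respect to the law of $Z$. The formula is also correct at the atom $z=0$.

*Step 2: the innovation laws.* Write $V=\sum_{k<p}\omega_kv_kv_k'$, where the $v_k$ form an orthonormal basis of $\mathbf 1^\perp$. Let $V=V_+-V_-$ be the decomposition into positive and negative parts, and put $a_k^2=|\omega_k|/(2s^2)$. With independent variables $\vartheta_k$ of density $\pi$, define

$$
U_\pm=\sum_{k:\ \pm\omega_k>0}a_k\vartheta_kv_k .
$$

These vectors are symmetrically distributed and bounded by $C\|V\|^{1/2}$. Their covariance matrices are $V_\pm/2$. Let tildes denote independent copies, with everything independent of $Z$. Define $F^{\rm null}$, $F^{\rm pre}$ and $F^{\rm post}$ as the laws of

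$$
e^{U_++U_-}Z,\qquad e^{U_++\tilde U_+}Z,\qquad e^{U_-+\tilde U_-}Z .
$$

If $U$ is one of these three exponents and $\Sigma$ is its covariance matrix, then $e^UZ$ has correlations

$$
\rho_{ij}\frac{\mathsf Ee^{U_i+U_j}}{\sqrt{\mathsf Ee^{2U_i}\,\mathsf Ee^{2U_j}}}=\rho_{ij}\{1-\mathcal D(\Sigma)_{ij}\}+O(\|V\|^2).
$$

We have $\Sigma=V_+$ for $F^{\rm pre}$ and $\Sigma=V_-$ for $F^{\rm post}$. This gives the correlations claimed in (b). Let $\mu^{\rm pre}$ and $\mu^{\rm post}$ be the vectors of log standard deviations of these two laws. For small $\delta$, their entries lie in $[0,2\nu\delta]$.

*Step 3: the processes.* Let $w_t=1$ for $t\le t_1+1$. Let $w_t$ then decrease linearly to zero over $\lceil1/\delta\rceil$ dates and stay at zero. We use independent vectors $\eta_t$, nonrandom amplitudes $a_{k,t}$ and nonrandom offsets $o_t$, chosen as follows.

* Under the null hypothesis, $\eta_t$ has law $F^{\rm null}$ and $o_t=0$. We set $a_{k,t}=w_ta_k$ if $\omega_k>0$, and $a_{k,t}=(1-w_t)a_k$ otherwise.
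* Under the alternative, $\eta_t$ has law $F^{\rm pre}$ up to $t_1$ and law $F^{\rm post}$ afterwards. The roles of $w_t$ and $1-w_t$ in $a_{k,t}$ are exchanged, and $o_t=w_tH(\mu^{\rm pre}-\mu^{\rm post})1_{\{t>t_1\}}$.

In both cases, start from $\zeta_1=\zeta$ and $\Lambda_1=0$, and put

$$
u_t=o_t+\sum_ka_{k,t}\zeta_{k,t}v_k,\qquad Y_t=e^{u_t}\eta_t,\qquad X_t=e^{\Lambda_t}Y_t,\qquad \Lambda_{t+1}=\Lambda_t+\frac\delta\nu HY_t^2 .
$$

Update $\zeta_t$ by (9), where $q_t$ is the density of $Y_t$ given $\zeta_t$ with respect to the law of $Z$. This defines $\mathsf P^0_\zeta$ and $\mathsf P^1_\zeta$.

For fixed $\zeta$, the sequences $X_t$, $Y_t$ and $\eta_t$ generate the same filtration. If $\mu_t$ is the vector of log standard deviations of $\eta_t$, then

$$
\varepsilon_t=e^{-\mu_t}\eta_t,\qquad \log\sigma_t=\Lambda_t+u_t+\mu_t .
$$

Thus (b) holds.

*Step 4: verification of (a).* The innovation $\varepsilon_t$ is a copy of $Z$ whose coordinates are multiplied by factors $1+O(\sqrt\delta)$. By (11),

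$$
\mathsf E[H\varepsilon_t^2(H\varepsilon_t^2)']=\tfrac12\nu_0^2H+O(\sqrt\delta). \tag{13}
$$

Since $\nu_0<\nu$, the first inequality of Assumption 1 holds for small $\delta$. Since $\beta\ge2/(\alpha\nu^2)$, each fixed moment of $\varepsilon_t$ is bounded in terms of $R$ and $\nu$ alone. This gives the second inequality.

Each $q_t(\cdot\mid\zeta_t)$ is an average of densities $f_{u_t+U}$, with $|u_t+U|\le C\sqrt\delta$. By (12),

$$
\partial_k\log q_t(y\mid\zeta)=4\nu_0^{-2}a_{k,t}\,v_k'y^2+O(\delta|y|^2),
$$

uniformly in $\zeta$. Lemma 2(b) now gives

$$
a_{k,t}(\zeta_{k,t+1}-\zeta_{k,t})=-4\nu_0^{-2}a_{k,t}^2\mathcal T(\zeta_{k,t})\,v_k'Y_t^2+O\big(\delta^{3/2}(1+|Y_t|^4)\big).
$$

The increments of $a_{k,t}$ and of $o_t+H\mu_t$ are $O(\delta^{3/2})$. This includes the break date, where the jumps of $o_t$ and $H\mu_t$ cancel. Also, $Y_t^2=\varepsilon_t^2+O(\sqrt\delta|\varepsilon_t|^2)$. Consequently,

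$$
H\Delta_t=M_t\varepsilon_t^2+O\big(\delta^{3/2}(1+|\varepsilon_t|^4)\big),\qquad
M_t=\sum_k\Big(\frac\delta\nu-\frac{4a_{k,t}^2}{\nu_0^2}\mathcal T(\zeta_{k,t})\Big)v_kv_k'. \tag{14}
$$

The matrix $M_t$ is $\mathcal F_{t-1}$-measurable. Since $4a_k^2/\nu_0^2\le2\theta_1\gamma/\nu^2$, its eigenvalues on $\mathbf 1^\perp$ lie in

$$
\big[\delta/\nu-2\theta_1\gamma/\nu^2,\ \delta/\nu\big].
$$

In particular, $\|M_t\|\le\delta/\nu$. For a contrast $v$ and small $\delta$, (13) and (14) yield

$$
\{\mathsf E_{t-1}(v'\Delta_t)^2\}^{1/2}\le\delta\nu_0/\nu+O(\delta^{3/2})\le\delta .
$$

They also yield $\Phi_t=\frac12\nu_0^2M_t+O(\delta^{3/2})$. If $\gamma=\nu\delta/2$, the eigenvalues of $M_t$ on $\mathbf 1^\perp$ are at least $(1-\theta_1)\delta/\nu$. Since $\Phi_t\mathbf 1=0$, Assumption 3 then holds for small $\delta$.

The common part $(I-H)\Delta_t$ vanishes except at the break, where its entries are at most $2\nu\delta$ in absolute value. By (14), the conditional $L^8$ norm of $J_t$ is at most $C(R,\nu)\delta$ for small $\delta$. The definitions also give $J_t\le C\sqrt\delta+C\delta|\varepsilon_t|^2$, so the conditional $L^8$ norm of $e^{J_t}$ is at most $2$. Using $e^{J_t}-1\le J_te^{J_t}$ and the Cauchy–Schwarz inequality, we obtain the second inequality of Assumption 2. This proves (a).

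*Step 5: verification of (c).* Draw the starting value from $\pi^{\otimes(p-1)}$. By Lemma 2(a), the $Y_t$ become independent under either hypothesis. Each has the law of $e^UZ$ for some $U$ independent of $Z$.

For $t\le t_1$, the exponent $U$ is the sum of two independent copies of $U_+$ and one of $U_-$, under both hypotheses. Once $w_t=0$, it is the sum of one copy of $U_+$ and two of $U_-$, again under both. The two product laws thus differ in at most $\lceil1/\delta\rceil$ factors.

In those factors, $\sum_iU_i=0$, $|U|\le C\sqrt\delta$ and $|\mathsf EU|\le C\delta$. Taylor's formula in (12) gives

$$
|\mathsf Ef_U(z)-1|\le C\delta(1+|z|^4)e^{C\sqrt\delta|z|^2}.
$$

Each such factor therefore has squared Hellinger distance $O(\delta^2)$ from the law of $Z$. The squared Hellinger distance between the two products is $O(\delta)$, so their total variation distance is $O(\sqrt\delta)$.

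The returns are the same function of $(Y_t)$ under both hypotheses. Hence the two mixtures of return laws are also at distance $O(\sqrt\delta)$. A supremum over $\zeta$ is at least the average, and (c) follows. ∎

*Proof of Corollary 1.* If $\lambda<1$, apply Theorem 2 with $\lambda<\theta<1$ and $V=\theta\gamma H$. The resulting break has size $\theta\gamma+O(\delta^2)$, so it belongs to the alternative for small $\delta$.

Let $\lambda>1$. Expression (1), as a function of $R^+-R^-$, is a norm on the symmetric matrices with zero diagonal. Its ball of radius $\gamma$ is $\mathcal B(R^-)$. It is equivalent to the Frobenius norm, uniformly for $R^-$ near $R$. Hence $e_1\ge2c_0\delta$ under the alternative, for a constant $c_0>0$.

Take $c=c_0\delta$ and a power of two $h\in[T/20,T/10]$, and reject when $\hat\ell\ge1$. The conditions of Theorem 1 eventually hold. Both error probabilities are then $O(1/(T\delta^2))$. ∎

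*Proof of Theorem 3.* Since $F$ has a density, the monomials of degree at most two are linearly independent in $L^1(F)$. By duality, there are bounded functions $g_{ij}$, $i\le j$, whose $F$-integral against $y_iy_j$ is one and against each of the other monomials is zero.

Use $\pi$ with $A=1$, and let $s^2$ be its variance. For $\vartheta$ with density $\pi$,

$$
(\mathsf E\sqrt{1+a\vartheta})^{-2}=1+a^2s^2/4+O(a^4).
$$

Let $a_t$ be the smallest $a\ge0$ for which this equals $1+\kappa_t$. For small $\kappa_0$ it exists, and $a_t\le C\sqrt\kappa$. For $\zeta\in[-1,1]^p$ and $i\ne j$, put

$$
S_{ii,t}(\zeta)=1+a_t\zeta_i,\qquad S_{ij,t}(\zeta)=(1+\kappa_t)\rho_{ij}\sqrt{(1+a_t\zeta_i)(1+a_t\zeta_j)} .
$$

Define

$$
q_t(y\mid\zeta)=1+\sum_{i\le j}\{S_{ij,t}(\zeta)-\rho_{ij}\}\,g_{ij}(y).
$$

For small $\kappa_0$, this is a probability density with respect to $F$, bounded below by $1/2$. It has mean zero and covariance matrix $S_t(\zeta)$. By the choice of $a_t$, its average over $\pi^{\otimes p}$ is identically one.

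Generate $(Y_t,\zeta_t)$ by (9) from $\zeta_1=\zeta$. Define $X_{i,t}=\sigma^0_{i,t}Y_{i,t}$ recursively, and let $\mathsf P_\zeta$ be the law of the returns. The conditional moments are as stated, with $w_{i,t}=a_t\zeta_{i,t}$.

If the starting value is drawn from $\pi^{\otimes p}$, Lemma 2(a) shows that the $Y_t$ are independent with law $F$. The mixture is therefore exactly $\mathsf P$. Finally, $|\partial_i\log q_t|\le Ca_t$, so Lemma 2(b) with $r=0$ gives $|\zeta_{i,t+1}-\zeta_{i,t}|\le Ca_t$. If $\kappa_{t+1}=\kappa_t$, then $a_{t+1}=a_t$, and hence $|w_{i,t+1}-w_{i,t}|\le Ca_t^2\le C\kappa$. ∎
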